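\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dual}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Sh}{\mathcal{S}^1(\Tt_h)}
\newcommand{\Sz}{\mathcal{S}^1_0(\Tt_h)}
\newcommand{\Sad}{\mathcal{S}^1_{\rm ad}(\Tt_h)}
\newcommand{\Had}{H^1_{\rm ad}(\Omega)}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Finite element convergence orders for box constrained\\
Dirichlet boundary control in the energy space}
\author{Claude}
\date{Autonomous unpublished manuscript}

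\begin{document}
\maketitle

\begin{abstract}
We study linear finite elements for Dirichlet boundary control of the Laplace equation with $H^{1/2}(\Gamma)$ regularization and constant bounds on the control. Nothing is assumed about the continuous or the discrete active set. On Lipschitz polytopes and shape-regular meshes, the approximation of state and multiplier is quasi-optimal in $H^1$ up to data oscillation. On simply connected polygons with largest angle $\omega$, for quasi-uniform meshes and a fixed desired state in $L_q$, $q>2$, the state converges in $L_2$ with every order below $\min\{2-2/q,2\pi/\omega\}$. In the same setting we bound the error of the control in $L_2(\Gamma)$, $H^{1/2}(\Gamma)$ and $L_\infty(\Gamma)$. We also show that the exponent $2-2/q$ cannot be increased for $2\le q<\infty$. On convex polygons, bounded data thus give every order below two, whereas square integrable data need not give any order above one.
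\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with boundary $\Gamma$. Given a desired state $u_d\in L_2(\Omega)$, a parameter $\lambda>0$ and constants $-\infty\le a<b\le\infty$, we study the minimization of
\begin{subequations}\label{eq:problem}
\begin{align}
 \frac12\norm{u-u_d}{L_2(\Omega)}^2+\frac\lambda2\norm{u}{H^1(\Omega)}^2
\end{align}
subject to
\begin{align}
 -\Delta u=0\quad\text{in }\Omega,\qquad a\le u\le b\quad\text{on }\Gamma.
\end{align}
\end{subequations}
The control is the trace $u|_\Gamma$. As $u$ is harmonic, $\norm{u}{H^1(\Omega)}$ is an $H^{1/2}(\Gamma)$ norm of the control.

Finite element methods for Dirichlet control in the energy space were analyzed by Of, Phan and Steinbach~\cite{OPS} and by Chowdhury, Gudi and Nandakumaran~\cite{CGN}, who regularize with a seminorm. Without constraints, Winkler~\cite{W} obtained the order $\min\{3/2,\pi/\omega-\eps\}$ for the control in $H^{1/2}(\Gamma)$, for H\"older continuous data on polygons with largest angle $\omega$. The coupling of $\lambda$ and the mesh size is studied in~\cite{LLSY}. Formulation~\eqref{eq:problem} and the mixed method considered below are due to Karkulik~\cite{K}. For the unconstrained problem he proved a quasi-optimality estimate and, on convex polygons, the orders one in $H^1(\Omega)$ and two in $L_2(\Omega)$. His estimate for the constrained problem requires a convex polygon and $u\in H^2(\Omega)$. It contains the square root of a negative norm, and the question of convergence orders is left open in~\cite[Remark~5]{K}, although an experiment shows the same orders as without constraints. Gudi and Sau~\cite{GS} use that the optimality system of a related constrained problem contains a Signorini problem, and derive energy norm estimates whose order is optimal for the regularity of the solution.

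For the Signorini problem itself, Drouet and Hild~\cite{DH} proved optimal energy norm estimates which need Sobolev regularity but no information on the contact set. Weaker norms are more difficult, because the Aubin--Nitsche argument does not carry over to inequalities. Trace and flux estimates are given in~\cite{SWW}. The work closest to ours is that of Christof and Haubner~\cite{CH}. They obtain $L_p$ estimates of almost second order, and estimates in several other norms, on convex polygons and under assumptions on the contact sets of both the continuous and the discrete solution. For the obstacle problem, Christof and Meyer~\cite{CM} showed that second order in $L_2$ can fail.

Our aim is an error analysis of~\eqref{eq:problem} whose hypotheses concern only the data, the domain and the mesh. We first show that the quasi-optimality estimate of~\cite{K} for the unconstrained problem remains true under constraints, in any dimension and without regularity assumptions. Our main result then gives orders in $L_2(\Omega)$ and on $\Gamma$ for simply connected polygons, convex or not, with quasi-uniform meshes and $u_d\in L_q(\Omega)$, $q>2$. Finally, a lower bound shows that the dependence of the $L_2(\Omega)$ order on $q$ is real. In particular, the second order estimate of~\cite{K} for $u_d\in L_2(\Omega)$ does not extend to the constrained problem.

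The proof of the main result rests on a description of the singularities of a Signorini problem with an arbitrary contact set. There may be infinitely many of them, but each lies in a disc of its own in which its form is known. This yields an explicit barrier and, by induction over length scales, a pointwise error bound. Several ingredients are borrowed. Squaring the complex gradient is a classical device for planar thin obstacles, cf.~\cite{L}, and singular exponents of the Signorini problem in polygons were determined by Apel and Nicaise~\cite{AN}. We use local energy estimates in the manner of Nitsche and Schatz~\cite{NS}. The idea of correcting a discrete solution so that the continuous maximum principle applies is taken from the a posteriori analysis of Nochetto, Siebert and Veeser~\cite{NSV}. It allows us to dispense with angle conditions on the mesh.

\section{Problem statement and main results}
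\subsection{Notation}
From now on $\Omega\subset\R^d$, $d\ge2$, is a bounded polyhedral domain whose boundary is locally a Lipschitz graph. By a \emph{polygon} we mean a simply connected domain of this kind in $\R^2$, and $\omega<2\pi$ is its largest interior angle. The scalar products of $L_2(\Omega)$ and $H^1(\Omega)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_1$, and $\norm{\cdot}{D}$ is the norm of $L_2(D\cap\Omega)$. Other norms and oscillations of functions on $\Omega$ over a ball $B(x,t)$ also refer to its intersection with $\Omega$. A function $v\in H^1(\Omega)$ is \emph{admissible}, $v\in\Had$, if $a\le v\le b$ on $\Gamma$.

Let $\Tt_h$ be a conforming, shape-regular simplicial mesh with element diameters $h_T$ and $h=\max h_T$. We write $\Sh$ for the continuous piecewise affine functions, and $\Sz$, $\Sad$ for those in $H^1_0(\Omega)$ and $\Had$, respectively. A node $z$ has the hat function $\Lambda_z$, supported on the patch $\Omega_z$ of diameter $h_z$. A function $v_h\in\Sh$ is \emph{discrete harmonic} if $(\nabla v_h,\nabla\psi_h)=0$ for all $\psi_h\in\Sz$, and $\Ee_hv_h$ denotes the discrete harmonic function with the same trace as $v_h$. On quasi-uniform meshes of a polygon we assume $h\le1/2$ and use the discrete Sobolev inequality~\cite{BS}
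\begin{align}\label{eq:sob}
 \norm{v_h}{L_\infty(\Omega)}\lesssim|\log h|^{1/2}\norm{v_h}{H^1(\Omega)}.
\end{align}

\subsection{The continuous minimization problem}
Set $\kappa=(\lambda+1)/\lambda$. As shown in~\cite{K}, the minimizer of~\eqref{eq:problem} is the first component of the unique pair $(u,\varphi)\in\Had\times H^1_0(\Omega)$ with
\begin{align}\label{eq:mixed}
\begin{split}
 \kappa(u,v-u)+(\nabla(u+\varphi),\nabla(v-u))&\ge\lambda^{-1}(u_d,v-u),\\
 (\nabla u,\nabla\psi)&=0
\end{split}
\end{align}
for all $(v,\psi)\in\Had\times H^1_0(\Omega)$. Our $\varphi$ is the multiplier of~\cite{K} divided by $\lambda$. It solves $-\Delta\varphi=f$, where
\[
 f:=\lambda^{-1}u_d-\kappa u .
\]
Comparing $u$ with a constant in~\eqref{eq:problem} gives $\norm{f}{\Omega}\lesssim\norm{u_d}{\Omega}+\dist(0,[a,b])$.

\subsection{Finite element discretization and the error in the energy norm}
The method of~\cite{K} computes the unique pair $(u_h,\varphi_h)\in\Sad\times\Sz$ which satisfies~\eqref{eq:mixed} for all test functions in $\Sad\times\Sz$. Define
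\[
 {\rm osc}_h(v)^2=\sum_{T\in\Tt_h}h_T^2\min_{\ell\text{ affine}}\norm{v-\ell}{T}^2,
 \qquad
 \eta_h=\sup_{\substack{v\in H^1_0(\Omega)\\ \norm{\Delta v}{\Omega}=1}}\ \inf_{\psi_h\in\Sz}\norm{v-\psi_h}{H^1(\Omega)}.
\]

\begin{theorem}\label{thm:energy}
Let $u_d\in L_2(\Omega)$. With constants depending only on $\Omega$, $\lambda$ and the shape regularity,
\begin{align}\label{eq:cea}
\begin{split}
 &\norm{u-u_h}{H^1(\Omega)}+\norm{\varphi-\varphi_h}{H^1(\Omega)}\\
 &\qquad\lesssim\inf_{v_h\in\Sh}\norm{u-v_h}{H^1(\Omega)}
 +\inf_{\psi_h\in\Sz}\norm{\varphi-\psi_h}{H^1(\Omega)}+{\rm osc}_h(u_d)\\
 &\qquad\lesssim\inf_{v_h\in\Sh}\norm{u-v_h}{H^1(\Omega)}+\eta_h\norm{f}{\Omega}.
\end{split}
\end{align}
If $\Omega$ is convex, these quantities are $\OO(h)$.
\end{theorem}

The infima in~\eqref{eq:cea} carry no constraints. For $a=-\infty$ and $b=\infty$, the last line is the bound of~\cite[Theorem~2]{K}.

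\subsection{The error in weaker norms}
The next theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a polygon, let the meshes be quasi-uniform, and let $u_d\in L_q(\Omega)$ with $2<q\le\infty$. Then, for every
\begin{align}\label{eq:beta}
 1<\beta<\min\{2-2/q,\ 2\pi/\omega\},
\end{align}
we have, as $h\to0$,
\begin{align*}
 \norm{u-u_h}{L_2(\Omega)}&=\OO(h^\beta),\\
 \norm{u-u_h}{L_2(\Gamma)}+h^{1/2}\norm{u-u_h}{H^{1/2}(\Gamma)}&=\OO(h^{\min\{\beta,\,1/2+\pi/\omega\}}),\\
 \norm{u-u_h}{L_\infty(\Gamma)}&=\OO(h^{\min\{\beta,\,3/2,\,\pi/\omega\}}).
\end{align*}
The constants depend on $\Omega$, $\lambda$, $a$, $b$, $u_d$, $q$, $\beta$, the shape regularity and the quasi-uniformity.
\end{theorem}

The first restriction in~\eqref{eq:beta} cannot be relaxed on any polygon or any sequence of quasi-uniform meshes, except possibly to include the endpoint.

\begin{theorem}\label{thm:lower}
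Let $\Omega$ be a polygon with a sequence of quasi-uniform meshes, $h\to0$. Let $a=0$, $b=\infty$ and $2\le q<\infty$. Then there is $u_d\in L_q(\Omega)$ such that
\[
 \limsup_{h\to0}\frac{\norm{u-u_h}{L_2(\Omega)}}{h^{2-2/q}\,|\log h|^{-2}}=\infty .
\]
\end{theorem}

\begin{remark}
On a convex polygon with quasi-uniform meshes and for $2\le q<\infty$, the three theorems identify $2-2/q$ as the supremum of the $L_2(\Omega)$ orders that hold for all $u_d\in L_q(\Omega)$ and all bounds $a,b$. For bounded $u_d$ we get the order $2-\eps$, which accounts for Experiment~2 of~\cite{K} up to $\eps$. For bounded $u_d$ on any polygon, the control converges with order $\min\{2-\eps,1/2+\pi/\omega\}$ in $L_2(\Gamma)$ and $\min\{3/2-\eps,\pi/\omega\}$ in $H^{1/2}(\Gamma)$. Up to $\eps$, the latter is the order found in~\cite{W} without constraints. We do not prove the endpoint in~\eqref{eq:beta}, a lower bound matching $2\pi/\omega$, or that the constants in Theorem~\ref{thm:main} depend on $u_d$ only through its norm.
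\end{remark}

\section{Analysis of the continuous problem}
\subsection{Formulation as a Signorini problem}
Set $w=u+\varphi$ and $\dual{\sigma}{v}=(\nabla w,\nabla v)-(f,v)$. By~\eqref{eq:mixed}, $\dual\sigma v$ depends only on the trace of $v$. Since $w=u$ on $\Gamma$,
\begin{align}\label{eq:sig}
 w\in\Had,\qquad -\Delta w=f,\qquad\dual{\sigma}{v-w}\ge0\quad\text{for all }v\in\Had.
\end{align}
This is a Signorini problem with two obstacles and flux $\sigma=\partial_nw$.

\subsection{Regularity of the solution}\label{sec:reg}
In the rest of this section the assumptions of Theorem~\ref{thm:main} hold, and constants may depend on the quantities listed there. We assume $\beta\ne3/2$ and set $\gamma=\beta-1$. After decreasing $q$ we have
\[
 \beta<\beta_0:=2-2/q<\min\{2,2\pi/\omega\},
\]
and $f\in L_q(\Omega)$. We also fix $s$ with
\[
 1/2<\beta/2<s<\min\{1,\pi/\omega\}.
\]
For $x\in\overline\Omega$, let $d_x$ be the distance from $x$ to the corners, multiplied by a constant $c\le1/4$ so small that $B(x,2d_x)$ always meets at most one side of $\Omega$. We identify $\R^2$ with $\mathbb C$ and write $g=\partial_1w-i\partial_2w$, so that $\dbar g=-f/2$. Near a side we use coordinates in which the side lies on the real axis.

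\begin{lemma}\label{lem:flat}
Away from the corners, $g$ is continuous and locally in $H^1$ up to the boundary. On the sides,
\begin{align}\label{eq:sign}
 \sigma\ge0\ \text{ where }w<b,\qquad\sigma\le0\ \text{ where }w>a .
\end{align}
Near a side, $F=g^2$ is real on the axis. Its extension by $F(\bar y)=\overline{F(y)}$ is locally in $W^{1,q}$ and satisfies
\begin{align}\label{eq:F}
 |\dbar F|=|f|\,|F|^{1/2},
\end{align}
where $f$ is extended evenly. Moreover, if $x$ is not a corner,
\begin{align}
 d_x|g(x)|&\lesssim\norm{\nabla w}{B(x,2d_x)}+d_x^{\beta_0},&&x\in\overline\Omega,\label{eq:sup}\\
 \norm{D^2w}{B(x,t/2)}&\lesssim\osc_{B(x,t)}g+\norm{f}{B(x,t)},&&x\in\Gamma,\ t\le d_x.\label{eq:cacc}
\end{align}
\end{lemma}

\begin{proof}
In the interior, $W^{2,q}$ regularity applies. At a side, we scale to the unit half-disc. Let $\eta$ be a cut-off function and $D_\tau$ a tangential difference quotient. For small $\eps>0$, the function $w+\eps D_{-\tau}(\eta^2D_\tau w)$ is pointwise a convex combination of translates of $w$, hence admissible. Inserting it in~\eqref{eq:sig} and using the equation for $\partial_2^2w$ gives the usual local $H^1$ bound for $g$ in terms of the $L_2$ norms of $\nabla w$ and $f$. So $w$ is continuous, $\sigma$ is a function, and~\eqref{eq:sign} follows from~\eqref{eq:sig}. Since $\partial_1w=0$ almost everywhere on the part of the axis where $w\in\{a,b\}$, we get $\partial_1w\,\partial_2w=0$ on the axis.

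The extension of $F$ therefore lies in $W^{1,m}_{\rm loc}$ for $m<2$ and satisfies~\eqref{eq:F}. The right-hand side of~\eqref{eq:F} is locally in $L_m$ for all $m<q$. Interior regularity for $\dbar$ shows that $F$ is continuous, gives~\eqref{eq:sup} after scaling back, and then yields $F\in W^{1,q}_{\rm loc}$. At zeros of $F$, the continuity of $g$ is clear. Near other points, $g/\sqrt F$ is an $H^1$ function with values $\pm1$ and hence constant.

For~\eqref{eq:cacc}, order the two partial derivatives of $w$ as $v_1,v_2$ so that $v_1(x)=0$. Let $\eta$ be a cut-off function for $B(x,t/2)$ in $B(x,t)$. We claim that $\int_\Omega\det(\nabla(\eta^2v_1),\nabla v_2)=0$. Up to sign, this integral is the pairing of the trace of $\eta^2v_1$ with the tangential derivative of the trace of $v_2$. If $\eta^2v_1$ is replaced by ${\rm sign}(v_1)(\eta^2|v_1|-\eps)_+$, the second trace vanishes near the support of the first, and $\eps\to0$ proves the claim. Hence
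\[
 \Bigl|\int_\Omega\eta^2\det D^2w\Bigr|\le2\int_\Omega\eta|\nabla\eta||v_1||D^2w|.
\]
The identity $|D^2w|^2=f^2-2\det D^2w$ and Young's inequality finish the proof.
\end{proof}

We will use the following standard expansion.

\begin{lemma}\label{lem:dbar}
Let $m>0$ not be an integer, and let $Q$ be bounded and locally in $W^{1,q}$ on the punctured unit disc. Suppose that $t^{-2/q}\norm{\dbar Q}{L_q(t/2<|\zeta|<t)}\le Mt^{m-1}$ for $0<t\le1$. Then there is a holomorphic function $H$ on the unit disc with $|Q(\zeta)-H(\zeta)|\le C_{m,q}M|\zeta|^m$.
\end{lemma}

\begin{proof}
With $n=\lfloor m\rfloor$, define $H$ by the area integral
\[
 Q(\zeta)-H(\zeta)=\frac1\pi\int_{|\xi|<1}\Bigl(\frac\zeta\xi\Bigr)^{n+1}\frac{\dbar Q(\xi)}{\zeta-\xi}\,d\xi .
\]
By H\"older's inequality and $q>2$, a dyadic annulus of radius $t$ contributes at most $CM|\zeta|^nt^{m-n}$ if $t\le4|\zeta|$, and at most $CM|\zeta|^{n+1}t^{m-n-1}$ otherwise. Summation gives the bound. The function $H$ is bounded and holomorphic in the punctured disc, so it extends to the origin.
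\end{proof}

We can now describe the points at which $w$ fails to be of class $C^{1,\gamma}$.

\begin{theorem}\label{thm:structure}
There are an at most countable set $\Sigma\subset\Gamma$, radii $R_p>0$ and exponents $\alpha_p<\beta$, $p\in\Sigma$, with the following properties. The discs $B(p,2R_p)$ are pairwise disjoint, and each meets $\Omega$ in a sector of opening $\omega_p$, where $\omega_p=\pi$ unless $p$ is a corner. With $\nu_p=\beta-\alpha_p$, call a straight side of this sector active if on it
\begin{align}\label{eq:active}
 |\sigma(x)|\gtrsim R_p^{\nu_p}|x-p|^{\alpha_p-1}.
\end{align}
Each $p\in\Sigma$ has one of three types:
\begin{itemize}
\item[\rm(N)] $p$ is a corner, $\alpha_p=\pi/\omega_p$, and $a<w<b$ on $\Gamma\cap\overline{B(p,2R_p)}$;
\item[\rm(D)] $p$ is a corner, $\alpha_p=\pi/\omega_p$, and both sides are active;
\item[\rm(M)] $\alpha_p=3\pi/(2\omega_p)$, and one side is active.
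\end{itemize}
Furthermore, with the weight
\begin{align}\label{eq:delta}
 \delta_t(x)=t^\beta\max\Bigl\{1,\ \sup_{p\in\Sigma}\Bigl(\frac{R_p}{|x-p|+t}\Bigr)^{\nu_p}\Bigr\},\qquad t>0,
\end{align}
we have for all $x\in\overline\Omega$ other than the corners
\begin{align}
 |\nabla w(x)|&\lesssim\delta_{d_x}(x)/d_x,\label{eq:grad}\\
 \osc_{B(x,t)}\nabla w+\norm{D^2w}{B(x,t)}&\lesssim\delta_t(x)/t\qquad\text{if }0<t\le d_x/100.\label{eq:morrey}
\end{align}
The constants are independent of $p$, $x$ and $t$.
\end{theorem}

\begin{proof}
\emph{Step 1: corners.} Place a corner $p$ at the origin, so that locally $\Omega=\{x=re^{i\theta}:0<\theta<\omega_p\}$. Then $xg=r\partial_rw-i\partial_\theta w$. Consider $Q=(xg)^2$ as a function of $\zeta=x^{\pi/\omega_p}$. It is real on the real axis, and we extend it by reflection. By~\eqref{eq:sup}, $Q(\zeta)\to0$ as $\zeta\to0$. The chain rule gives
\[
 |\dbar_\zeta Q|\simeq r^2|f|\,|Q|^{1/2}/|\zeta| .
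\]
Put $m_0=\beta_0\omega_p/\pi<2$. If $Q=\OO(|\zeta|^m)$, then Lemma~\ref{lem:dbar} applies on a small disc with any positive non-integer exponent $m'\le m/2+m_0$.

Let $m_*$ be the supremum of all $m\ge0$ with $Q=\OO(|\zeta|^m)$. If $m_*\ge2m_0$, then $|g|\lesssim r^\gamma$. If $m_*<2m_0$, we can take $m'>m_*$. Then $Q$ is not $\OO(|\zeta|^{m'})$, so $H$ vanishes to an order $n<m'$, and
\[
 Q=c\zeta^n(1+o(1)),\qquad c\in\R\setminus\{0\},\qquad n=m_*\in\{1,2,3\}.
\]
By continuity, $xg=\pm\sqrt c\,\zeta^{n/2}(1+o(1))$ with a fixed sign. Thus $|g|\simeq r^{\alpha_p-1}$ with $\alpha_p=n\pi/(2\omega_p)$, and $w$ is continuous at $p$. On a side where $Q<0$ we have $|\sigma|=|g|$.

The case $n=1$ does not occur. Indeed, after reflecting the sector we may assume $c>0$. For the upper sign, $w$ increases strictly with $r$ on $\theta=0$, while $\sigma=r^{-1}\partial_\theta w<0$ on $\theta=\omega_p$. By~\eqref{eq:sign}, $w(p)=b$, so that $w>b$ on the first side, which is impossible. The lower sign leads to $w<a$. If $n=2$ and $c>0$, then $\partial_rw$ has opposite signs on the two sides, so $a<w(p)<b$. This is type (N). If $n=2$ and $c<0$ we have type (D), and $n=3$ gives type (M).

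We call $p$ a singular corner, and put it into $\Sigma$, if $m_*<2m_0$ and $\alpha_p<\beta$. The finitely many radii of singular corners are fixed in Step~4. At the other corners $|g|\lesssim r^\gamma$. Consequently,
\begin{align}\label{eq:V}
 |g(x)|\lesssim d_x^\gamma V(x),\qquad V(x)=1+\sum_{p\text{ singular corner}}|x-p|^{-\nu_p}.
\end{align}
For any choice of those radii, $t^\beta V(x)\lesssim\delta_t(x)$ when $t\le d_x$. This gives~\eqref{eq:grad}.

\emph{Step 2: points where $F$ is not small.} Let $x\in\Gamma$, $t\le d_x$ and $D\gtrsim1$. We claim that
\begin{align}\label{eq:H}
 \max_{\overline{B(x,t)}}|F|\simeq|F(x)|\simeq D^2t^{2\gamma}
 \quad\Longrightarrow\quad|g(y)-g(x)|\lesssim D|y-x|^\gamma\ \text{ on }B(x,t).
\end{align}
By~\eqref{eq:F} and interior regularity, the $C^\gamma$ seminorm of $F$ on $B(x,t/2)$ is $\lesssim D^2t^\gamma$. So $|F-F(x)|\le|F(x)|/2$ on a disc $B(x,ct)$. There $g$ is a continuous branch of $\sqrt F$, and $|g(y)-g(x)|\le|F(y)-F(x)|/|g(x)|$. Outside $B(x,ct)$ the bound $|g|\lesssim Dt^\gamma$ suffices.

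\emph{Step 3: a critical radius.} Fix $x\in\Gamma$, not a corner, and write $V=V(x)$. For a large constant $A$, let $R$ be the supremum of all $t\in(0,d_x]$ with $\max_{\overline{B(x,t)}}|F|\ge AV^2t^{2\gamma}$. If there is no such $t$, then $g(x)=0$ and
\begin{align}\label{eq:I}
 \osc_{B(x,t)}g\lesssim Vt^\gamma\qquad\text{for }t\le d_x .
\end{align}
Otherwise, \eqref{eq:V} gives $R\le CA^{-1/(2\gamma)}d_x$. On $|y|<d_x/R$, the function $\widehat F(y)=F(x+Ry)/(AV^2R^{2\gamma})$ satisfies
\[
 \max_{|y|\le1}|\widehat F|=1,\qquad|\widehat F(y)|\le\max\{1,|y|\}^{2\gamma},\qquad
 |\dbar\widehat F|=\hat f|\widehat F|^{1/2},\quad\norm{\hat f}{L_q}\le CA^{-1/2}.
\]
Any sequence of such functions with $A\to\infty$ is locally bounded in $W^{1,q}$. A subsequence converges locally uniformly to an entire function which is real on the axis and grows at most like $|y|^{2\gamma}$, where $2\gamma<2$. Let $0<\eps<1/8$. By Liouville's theorem, if $A$ is large enough, independently of $x$, there are real $c_0,c_1$ with
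\[
 |\widehat F(y)-c_0-c_1y|\le\eps\quad\text{for }|y|\le2,\qquad|c_0|+|c_1|=1,
\]
and $c_1=0$ if $\gamma<1/2$. The numbers $\eps$ and $A$ are fixed in the next step. If $|c_0|\ge1/4$, then $|\widehat F(0)|\ge1/8$ and~\eqref{eq:I} holds again: use~\eqref{eq:H} for $t\le R$ and the definition of $R$ for $t\ge R$.

\emph{Step 4: singular points on the sides.} Let $|c_0|<1/4$. Then $|c_1|>3/4$, $\gamma>1/2$, and $\widehat F$ has a real zero $\hat p$ with $|\hat p|<1/2$. On the unit disc, $Q(\zeta)=\widehat F(\hat p+\zeta)$ satisfies $Q(0)=0$ and $|Q-c_1\zeta|\le2\eps$. If $|Q|\le C|\zeta|^m$ with $0\le m<1$, then Lemma~\ref{lem:dbar} and Schwarz's lemma give $|Q|\le C'|\zeta|^{\min\{1,m'\}}$ for positive non-integer $m'\le m/2+\gamma$. Since $m/2+\gamma>m+\gamma-1/2$, finitely many steps lead from $m=0$ to $|Q|\le C|\zeta|$, with $C$ independent of $A\ge1$.

One more application yields $|Q-H|\le CA^{-1/2}|\zeta|^{1/2+\gamma}$. The holomorphic function $H-c_1\zeta$ vanishes at zero and is bounded by $2\eps+CA^{-1/2}$. By Schwarz's lemma, we can fix $\eps$ and $A$ so that
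\[
 |Q(\zeta)-c_1\zeta|\le|\zeta|/4\qquad\text{for }|\zeta|<1 .
\]
The point $p=x+R\hat p$ is a zero of $g$, and $B(p,R)\subset B(x,d_x)$. By Step~1, $g$ has no zeros in a punctured neighborhood of a singular corner. Hence $B(x,d_x)$ keeps a fixed distance from these corners, and $V\simeq1$. We obtain
\begin{align}\label{eq:tip}
 |F(y)|\simeq R^{2\gamma-1}|y-p|\quad\text{on }B(p,R),
\end{align}
and $F<0$ on the axis on one side of $p$. We put $p$ into $\Sigma$ with $\alpha_p=3/2$ and $R_p=R/4$. It is of type (M), with $\nu_p=\gamma-1/2$. If several $x$ lead to the same $p$, their radii are comparable by~\eqref{eq:tip}, and we keep one of them. As $p$ is the only zero of $g$ in $B(p,4R_p)$, the discs $B(p,2R_p)$ of these points are disjoint. We then choose the radii of the singular corners so small that all discs are disjoint and the conclusions of Step~1 hold on them.

In the present case, \eqref{eq:I} is replaced by
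\begin{align}\label{eq:II}
 \osc_{B(x,t)}g\lesssim t^\gamma\Bigl(1+\Bigl(\frac{R}{|x-p|+t}\Bigr)^{\gamma-1/2}\Bigr)\qquad\text{for }t\le d_x .
\end{align}
For $t\ge|x-p|/2$ this holds because $|g|\lesssim R^{\gamma-1/2}t^{1/2}+t^\gamma$ on $B(x,t)$, by~\eqref{eq:tip} and the definition of $R$. For smaller $t$, apply~\eqref{eq:H} on $B(x,|x-p|/2)$ with $D=(R/|x-p|)^{\gamma-1/2}$.

\emph{Step 5: proof of~\eqref{eq:morrey}.} By~\eqref{eq:I}, \eqref{eq:II}, \eqref{eq:cacc} and $\norm{f}{B(x,t)}\lesssim t^\gamma$, the estimate holds for $x\in\Gamma$ and $t\le d_x/2$. Let $x\in\Omega$, let $x'$ be a nearest boundary point, and put $r=\min\{|x-x'|,d_x/10\}$. If $t\ge r/2$, then $r=|x-x'|$ and we use $B(x,t)\subset B(x',3t)$. If $t<r/2$, note that $\osc_{B(x,r)}g\lesssim\delta_r(x)/r$. This follows from the boundary case if $r=|x-x'|$, and from~\eqref{eq:V} otherwise. The interior $W^{2,q}$ estimate, applied to $w$ minus an affine function, now bounds the left-hand side of~\eqref{eq:morrey} by $C(t/r)^\gamma\delta_r(x)/r\le C\delta_t(x)/t$.
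\end{proof}

We record some properties of the weight. The exponents $\nu_p$ take finitely many values. They lie in $(0,1)$, since $\beta<\min\{2,2\pi/\omega_p\}\le1+\alpha_p$. Also $\alpha_p\ge\min\{3/2,\pi/\omega\}>s$. It follows from~\eqref{eq:delta} that, for $r\le t$,
\begin{align}\label{eq:weight}
 (r/t)^\beta\delta_t\le\delta_r\le(r/t)^s\delta_t,\qquad\delta_t(y)\le(1+|x-y|/t)\,\delta_t(x).
\end{align}
In addition,
\begin{align}\label{eq:A1}
 \norm{\delta_\rho}{B(x,t)}\lesssim t\,\delta_\rho(x),\qquad\norm{\delta_\rho}{\Omega}\lesssim\rho^\beta
 \qquad\text{for all }x\in\overline\Omega,\ \rho,t>0 .
\end{align}
To see this, note that $\delta_\rho=\rho^\beta$ outside the discs $B(p,R_p)$, and that $\norm{\delta_\rho}{B(p,R_p)}^2\lesssim\rho^{2\beta}R_p^2$. By disjointness, this proves the second estimate, and it takes care of all discs with $R_p\le t$ in the first. A disc with $R_p>t$ meets $B(x,t)$ only if $x\in B(p,2R_p)$, so there is at most one. For this one we use $\int_{B(x,t)}(|y-p|+\rho)^{-2\nu_p}dy\lesssim t^2(|x-p|+\rho)^{-2\nu_p}$.

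Finally, \eqref{eq:grad} and~\eqref{eq:weight} give $|\nabla w(x)|\lesssim d_x^{s-1}$. Thus $w\in W^{1,4}(\Omega)$ and $\partial_nw\in L_2(\Gamma)$. Functions vanishing near the corners are dense in $H^1(\Omega)$, so this normal derivative represents $\sigma$ on all of $\Gamma$.

\subsection{A barrier}
The following function is a supersolution of the Neumann problem, up to a boundary term which is dominated by $|\sigma|$.

\begin{lemma}\label{lem:barrier}
For every $\rho>0$ there are a Lipschitz function $\Psi$ on $\overline\Omega$ and a bounded function $k\ge0$ on $\Gamma$ such that, uniformly in $\rho$:
\begin{itemize}
\item[\rm(i)] $0<\Psi\lesssim\delta_\rho$, and $\Psi\simeq\delta_\rho$ outside the discs $B(p,R_p)$ of type {\rm(N)};
\item[\rm(ii)] $(\Psi,v)_1\ge-\int_\Gamma kv$ for all nonnegative $v\in H^1(\Omega)$;
\item[\rm(iii)] $k=0$ in the discs of type {\rm(N)}, and $k(x)\lesssim|\sigma(y)|$ whenever the distance of $x$ and $y$ along $\Gamma$ is at most $\rho/2$.
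\end{itemize}
\end{lemma}

\begin{proof}
We start from $\Psi=\rho^\beta$, $k=0$ and modify these functions in the discs $B(p,R_p)$ of types (D) and (M). Drop the index $p$ from $R_p$, $\nu_p$, $\alpha_p$, and use polar coordinates at $p$. The angle $\theta$ is measured from the bisector for type (D), and from the side which is not active for type (M). In both cases $\beta\omega_p<2\pi$ implies $\cos(\nu\theta)\ge c_*>0$ on the sector. Define $\tau\in(0,1)$ by $\tau^\nu=c_*/8$, and set
\[
 U=\Bigl[\frac2{c_*}\Bigl(\frac rR\Bigr)^\nu+\frac{\tau^\nu}4\Bigl(\frac Rr\Bigr)^\nu\Bigr]\cos(\nu\theta),
 \qquad M=\frac{c_*\tau^\nu}4\Bigl(\frac R\rho\Bigr)^\nu .
\]
The function $U$ is harmonic, and $U\simeq(R/r)^\nu$ for $r\le R$. We have $U\ge2$ at $r=R$, $U\le1/2$ at $r=\tau R$, and $U>M$ for $r\le\rho$.

If $M<1$, then $\delta_\rho\simeq\rho^\beta$ in the disc and we change nothing. In the finitely many remaining discs, $\rho<\tau R$, and we put
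\[
 \Psi=\rho^\beta\min\{U,M\}\quad\text{for }r\le\tau R,\qquad
 \Psi=\rho^\beta\min\{U,1\}\quad\text{for }\tau R\le r\le R .
\]
On the active sides we set $k=\rho^\beta|\partial_nU|$ for $\rho\le r\le R$. Property (i) is immediate. Both formulas give $\rho^\beta U$ near $r=\tau R$, and $\Psi$ is constant near $r=R$ and for $r\le\rho$. So $\Psi$ is locally the minimum of a harmonic function and a constant. Approximating the minimum by smooth, concave, nondecreasing functions and integrating by parts gives (ii), because $\Psi>0$ and $\partial_nU=0$ on a side which is not active. Finally,
\[
 k\lesssim\rho^\beta R^\nu r^{-\nu-1}=(\rho/r)^\beta R^\nu r^{\alpha-1},
\]
and (iii) follows from~\eqref{eq:active}.
\end{proof}

\section{Analysis of the discrete problem}
Set $w_h=u_h+\varphi_h$ and $f_h=\lambda^{-1}u_d-\kappa u_h$. Varying one nodal value at a time in the discrete version of~\eqref{eq:mixed}, we find numbers $\sigma_z$ such that
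\begin{align}\label{eq:sigh}
 (\nabla w_h,\nabla v_h)=(f_h,v_h)+\sum_{z\in\Gamma}\sigma_zv_h(z),\qquad\sigma_z\,(y-w_h(z))\ge0
\end{align}
for all $v_h\in\Sh$ and all real $y\in[a,b]$. Sums over $z$ always run over nodes.

\subsection{A priori analysis in the energy norm}
In this subsection we use only the assumptions of Theorem~\ref{thm:energy}. Let $\ell_z$ be the affine function for which $w-\ell_z$ and its gradient have mean zero on $\Omega_z$. Let $N_j(z)$ be the set of nodes which are joined to $z$ by at most $j$ edges, and put
\[
 \eps_z=\sum_{x\in N_2(z)}\bigl(\norm{\nabla(w-\ell_x)}{\Omega_x}+h_x\norm{f}{\Omega_x}\bigr).
\]
Positivity preserving linear approximation is subject to obstructions at the boundary~\cite{NW}. The approximation below is nonlinear and exploits that $w$ solves~\eqref{eq:sig}.

\begin{lemma}\label{lem:Pi}
There is $\Pi w\in\Sad$ such that, for all elements $T$, all boundary nodes $z$ and all real $y\in[a,b]$,
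\begin{align}
 \norm{\nabla(w-\Pi w)}{T}+h_T^{-1}\norm{w-\Pi w}{T}&\le C\sum_{x\text{ vertex of }T}\eps_x,\label{eq:Pi1}\\
 \dual{\sigma}{\Lambda_z}\,(\Pi w(z)-y)&\le C\eps_z^2 .\label{eq:Pi2}
\end{align}
\end{lemma}

\begin{proof}
At interior nodes set $\Pi w(z)=\ell_z(z)$. Fix a boundary node $z$, scale so that $h_z=1$, and write $\ell=\ell_z$, $\eps=\eps_z$. It suffices to find $\Pi w(z)\in[a,b]$ with~\eqref{eq:Pi2} and $|\Pi w(z)-\ell(z)|\lesssim\eps$. Let $D_j$ be the union of the patches of the nodes in $N_j(z)$. Poincar\'e's inequality on overlapping patches gives $\norm{w-\ell}{H^1(D_2)}\lesssim\eps$. Hence
\begin{align}\label{eq:flux}
 \Bigl|\dual\sigma v-\int_\Gamma v\,\partial_n\ell\Bigr|\lesssim\eps\norm{v}{H^1(\Omega)}
 \qquad\text{if }v\in H^1(\Omega)\text{ vanishes outside }D_2 .
\end{align}
For a boundary face $E$ of an element in $D_2$, let $n_E$ be its outer normal and $c_E=\nabla\ell\cdot n_E$. With a large constant $C_0$, call $E$ a \emph{lower} face if $c_E>C_0\eps$ and an \emph{upper} face if $c_E<-C_0\eps$.

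Let $E$ be a lower face and $0\le\chi_E\le1$ its face bubble. If $a=-\infty$, then $\dual{\sigma}{\chi_E}\le0$, which contradicts~\eqref{eq:flux} for large $C_0$. So $a$ is finite. As $w-\chi_E(w-a)$ is admissible, $\dual{\sigma}{\chi_E(w-a)}\le0$. Let $\ell'$ be the extension of $(\ell-a)|_E$ which is constant in the direction $n_E$, and let $m=\max_E|\ell-a|$. The functions $\chi_E(w-a)$ and $\chi_E(w-\ell+\ell')$ have the same trace. Using~\eqref{eq:flux} for the latter, and then $w-a=|w-a|$ on $E$, we get
\[
 c_E\int_E\chi_E(w-a)\le C\eps(\eps+m),\qquad\int_E\chi_E(w-a)\ge cm-C\eps .
\]
For large $C_0$ this implies $m\le C\eps$, with $C$ independent of $C_0$. Likewise, $b$ is finite and $|\ell-b|\le C\eps$ on an upper face. In both cases $|\nabla\ell-c_En_E|\le C\eps$. A lower face $E$ and an upper face $E'$ therefore satisfy $|n_E+n_{E'}|\le C/C_0$. Since $\Gamma$ has finitely many normals, we can fix $C_0$ so that this forces $n_E=-n_{E'}$. Such faces have no common point, because $\Gamma$ is locally a graph.

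Next, let $x\in N_2(z)$ be a boundary node which lies on no lower or upper face. Then $|\nabla\ell\cdot n_E|\le C_0\eps$ for all boundary faces $E\ni x$. As there are finitely many sets of normals, $|\nabla\ell-\xi|\lesssim\eps$ for a vector $\xi$ orthogonal to all these $n_E$. In a ball $B$ around $x$ of radius $\simeq1$, the boundary consists of parts of these faces only, so the characteristic function of $\Omega$ has derivative zero in the direction $\xi$. If $\xi\ne0$, the set $\Gamma\cap B$ is thus symmetric with respect to the hyperplane through $x$ orthogonal to $\xi$. In any case $\ell\le\ell(x)+C\eps$ on at least half of $\Gamma\cap B$. From $w\ge a$ and $\norm{w-\ell}{L_2(\Gamma\cap B)}\lesssim\eps$ we infer $\ell(x)\ge a-C\eps$. In the same way $\ell(x)\le b+C\eps$.

Define a continuous piecewise affine function $w_z$ on $D_1$ by its values at the nodes $x\in N_2(z)$. We take $a$ on lower faces, $b$ on upper faces, the projection of $\ell(x)$ onto $[a,b]$ at the other boundary nodes, and $\ell(x)$ at interior nodes. We have shown that $|w_z-\ell|\lesssim\eps$, so $\norm{w-w_z}{H^1(D_1)}\lesssim\eps$. Set $\Pi w(z)=w_z(z)$ and $\chi=\sum_{x\in N_1(z)}\Lambda_x$. The function
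\[
 v=w+\chi(w_z-w)-(w_z(z)-y)\Lambda_z
\]
is admissible. Indeed, on $\Omega_z$ it equals $w_z$ with the value at $z$ changed to $y$, and elsewhere it is a convex combination of $w$ and $w_z$. By~\eqref{eq:sig} and~\eqref{eq:flux},
\[
 \dual{\sigma}{\Lambda_z}(w_z(z)-y)\le\dual{\sigma}{\chi(w_z-w)}\le\int_\Gamma\chi(w_z-w)\partial_n\ell+C\eps^2 .
\]
The integrand is nonpositive on lower and upper faces. On the other faces $|\partial_n\ell|\le C_0\eps$, and~\eqref{eq:Pi2} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Let $X$ be the middle line of~\eqref{eq:cea}. For any $v_h\in\Sh$, the efficiency estimates for the equation $-\Delta w=f$, cf.~\cite[Chapter~1]{V}, read
\[
 \sum_Th_T^2\norm{f}{T}^2+\sum_{E\text{ interior face}}h_E\norm{[\nabla v_h]}{L_2(E)}^2
 \lesssim\norm{\nabla(w-v_h)}{\Omega}^2+{\rm osc}_h(f)^2 ,
\]
where $[\cdot]$ is the jump and $h_E$ the diameter of $E$. The elements of a patch are connected through interior faces, so the jumps control the distance of $\nabla v_h$ from a constant on each patch. With $w=u+\varphi$ and $f=\lambda^{-1}u_d-\kappa u$ we obtain $\sum_z\eps_z^2\lesssim X^2$, and $\norm{w-\Pi w}{H^1(\Omega)}\lesssim X$ by~\eqref{eq:Pi1}.

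Let $\psi_h\in\Sz$ be the best approximation of $\varphi$. The gradient of $u-\Ee_h\Pi w$ is orthogonal to $\nabla\Sz$, and therefore
\[
 \norm{\nabla(u-\Ee_h\Pi w)}{\Omega}\le\norm{\nabla(u-\Pi w+\psi_h)}{\Omega}\lesssim X .
\]
Since $u-\Ee_h\Pi w$ has the trace of $w-\Pi w$, its full $H^1$ norm is $\lesssim X$ as well. For $v_h=\Ee_h\Pi w-u_h$, \eqref{eq:sigh} and~\eqref{eq:Pi2} with $y=w_h(z)$ give
\[
 (\nabla(w-w_h),\nabla v_h)+\kappa(u-u_h,v_h)
 =\sum_{z\in\Gamma}\bigl(\dual{\sigma}{\Lambda_z}-\sigma_z\bigr)(\Pi w-w_h)(z)\le CX^2 .
\]
As $v_h$ is discrete harmonic, we may replace $w-w_h$ on the left by $u-u_h+\varphi-\psi_h$. Thus $\norm{v_h}{H^1(\Omega)}^2\lesssim X\norm{v_h}{H^1(\Omega)}+X^2$, and $\norm{u-u_h}{H^1(\Omega)}\lesssim X$. The function $\varphi_h$ is the Galerkin solution of the Dirichlet problem with right-hand side $f_h=f+\kappa(u-u_h)$, so also $\norm{\varphi-\varphi_h}{H^1(\Omega)}\lesssim X$.

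A scaled smooth bump function $v$ inside the largest element shows that $h\lesssim\eta_h$, because $\nabla v$ is orthogonal to all discrete gradients. The second inequality in~\eqref{eq:cea} now follows from $\norm{\varphi-\psi_h}{H^1(\Omega)}\le\eta_h\norm f\Omega$ and ${\rm osc}_h(u_d)\lesssim h\norm f\Omega+{\rm osc}_h(u)$.

On a bounded convex domain, the problem $-\Delta v+v=\tilde f\in L_2(\Omega)$, $-\partial_nv\in\mathcal M(v)$, has a solution in $H^2(\Omega)$ for every maximal monotone graph $\mathcal M$ with $0\in\mathcal M(0)$, see~\cite[Theorem~3.2.3.1]{G}. After subtracting a constant in $[a,b]$, this applies to~\eqref{eq:sig}, with $\mathcal M$ the normal cone of the interval. So $w\in H^2(\Omega)$. The $H^2$ regularity of the Dirichlet problem gives $\varphi\in H^2(\Omega)$ and $\eta_h\lesssim h$. Hence $u\in H^2(\Omega)$, and the last assertion follows.
\end{proof}

\subsection{Pointwise a priori analysis}
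We return to the setting of Section~\ref{sec:reg}, with quasi-uniform meshes and $h$ small. To remove the dependence of $f_h$ on $u_h$, we introduce the solution $\widetilde w_h\in\Sad$ of the discrete Signorini problem
\begin{align}\label{eq:aux}
 (\widetilde w_h,v_h)_1=(f+w,v_h)+\sum_{z\in\Gamma}\widetilde\sigma_zv_h(z),
 \qquad\widetilde\sigma_z\,(y-\widetilde w_h(z))\ge0,
\end{align}
for all $v_h\in\Sh$ and real $y\in[a,b]$. It is the minimizer of $\frac12(v_h,v_h)_1-(f+w,v_h)$ over $\Sad$. Put $e=w-\widetilde w_h$, $e_h=\Pi w-\widetilde w_h$ and $\mu_z=\dual{\sigma}{\Lambda_z}-\widetilde\sigma_z$. By~\eqref{eq:Pi2},
\begin{align}\label{eq:err}
 (e,v_h)_1=\sum_{z\in\Gamma}\mu_zv_h(z)\quad\text{for all }v_h\in\Sh,\qquad\mu_ze_h(z)\le C\eps_z^2 .
\end{align}
We will show that $|e|\lesssim\delta_h$. The first step is to express the approximation error in terms of the weight.

\begin{lemma}\label{lem:approx}
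For $x\in\overline\Omega$ and $t\ge h$,
\begin{align}\label{eq:app1}
 \Bigl(\sum_{z\in B(x,t)}\eps_z^2\Bigr)^{1/2}\lesssim(h/t)^s\delta_t(x)\le(t/h)^{\beta-s}\delta_h(x).
\end{align}
If $x$ lies in the closed element $T$ and $E$ is an edge of $T$, then
\begin{align}\label{eq:app2}
 \norm{w-\Pi w}{L_\infty(T)}+h^{1/2}\norm{\nabla(w-\Pi w)}{L_4(T)}+h^{1/2}\norm{\nabla(w-\Pi w)|_T}{L_2(E)}\lesssim\delta_h(x).
\end{align}
\end{lemma}

\begin{proof}
If $4t\le d_x/100$, Poincar\'e's inequality and~\eqref{eq:morrey} bound the left-hand side of~\eqref{eq:app1} by $Ch\norm{D^2w}{B(x,4t)}\lesssim(h/t)\delta_t(x)$. Otherwise, assign each node to a nearest corner $p$; then $|x-p|\lesssim t$. For dyadic $r$ with $Ch\le r\lesssim t$, the nodes at distance $\simeq r$ from $p$ are covered by a bounded number of discs of radius $\simeq r$ to which the first case applies. They contribute at most $C(h/r)\delta_r(p)$. For $|y-p|\lesssim h$, \eqref{eq:grad} and~\eqref{eq:weight} give
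\begin{align}\label{eq:near}
 |\nabla w(y)|\lesssim|y-p|^{s-1}h^{-s}\delta_h(p).
\end{align}
Since also $h\norm{f}{B(p,Ch)}\lesssim h^\beta$, the remaining nodes contribute at most $C\delta_h(p)$. Now sum over $r$, using $\delta_r(p)\lesssim(r/t)^s\delta_t(x)$ and $s<1$.

Estimate~\eqref{eq:app2} holds with a suitable affine function $\ell$ in place of $\Pi w$. This follows from~\eqref{eq:morrey} if $d_x\ge200h$, and otherwise from~\eqref{eq:near} and $s>1/2$. By~\eqref{eq:Pi1} and~\eqref{eq:app1}, $\norm{\ell-\Pi w}{T}\lesssim h\delta_h(x)$, and inverse estimates complete the proof.
\end{proof}

The next lemma is a local energy estimate. A logarithmic cut-off function provides a small factor.

\begin{lemma}\label{lem:local}
Suppose that $\rho\ge h$ and $|e|\le\delta_\rho$ in $\Omega$. Then, for $x\in\overline\Omega$, $t\ge h$ and $L\ge2$,
\[
 \norm{\nabla e}{B(x,t)}\lesssim\bigl((\log L)^{-1/2}+\min\{1,Lt\}\bigr)\delta_\rho(x)+(Lt/h)^{\beta-s}\delta_h(x).
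\]
\end{lemma}

\begin{proof}
By~\eqref{eq:app2}, $|e_h|\lesssim\delta_\rho$. Let $\eta=1$ on $B(x,t)$, $\eta=0$ outside $B(x,Lt)$, and $\eta(y)=\log(Lt/|y-x|)/\log L$ in between. Let $v_h$ be the nodal interpolant of $\eta^2e_h$, and $\eta_T=\max_T\eta$. Comparing nodal values, we find
\[
 \norm{\nabla v_h-\eta_T^2\nabla e_h}{T}\lesssim\eta_T\norm{\nabla\eta}{L_\infty(T)}\norm{e_h}{T}.
\]
Write $B=B(x,2Lt)$. By~\eqref{eq:err}, $(e,v_h)_1\le C\sum_{z\in B}\eps_z^2$. Young's inequality and~\eqref{eq:Pi1} then yield
\[
 \sum_T\eta_T^2\norm{\nabla e}{T}^2\lesssim\sum_T\norm{\nabla\eta}{L_\infty(T)}^2\norm{\delta_\rho}{T}^2
 +\norm{\delta_\rho}{B}^2+\sum_{z\in B}\eps_z^2 .
\]
For $y\in T$ we have $\norm{\nabla\eta}{L_\infty(T)}\lesssim((t+|y-x|)\log L)^{-1}$. Applying~\eqref{eq:A1} on $\OO(\log L)$ dyadic annuli bounds the first term by $C\delta_\rho(x)^2/\log L$. The other two terms are bounded by~\eqref{eq:A1} and~\eqref{eq:app1}.
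\end{proof}

We now replace $e$ by the solution of a continuous Neumann problem. For a boundary node $z$ with adjacent boundary edges $E_\pm$, let $j_z$ be the function on $\Gamma$ which equals $|E_\mp|/(|E_\pm|(|E_+|+|E_-|))$ on $E_\pm$ and zero elsewhere. It has integral one and is of size $h^{-1}$ on its support. Its barycenter is $z$ unless $z$ is a corner. Define $J_h:W^{1,1}(\Omega)\to\Sh$ by $J_hv(z)=\int_\Gamma j_zv$ at boundary nodes. At an interior node $z$, take the mean of $v$ over a disc in $\Omega_z$ with center $z$ and radius $\simeq h$. This operator is locally stable in $W^{1,m}$, $m\ge1$. It reproduces constants, and it reproduces affine functions on all elements which do not touch a corner. Let $\hat e\in H^1(\Omega)$ solve
\begin{align}\label{eq:lift}
 (\hat e,v)_1=(e,J_hv)_1=\int_\Gamma\mu v\quad\text{for all }v\in H^1(\Omega),
 \qquad\mu:=\sum_{z\in\Gamma}\mu_zj_z .
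\end{align}

\begin{lemma}\label{lem:green}
We have $\norm{e}{H^1(\Omega)}\lesssim h^s$. The function $\hat e$ is continuous on $\overline\Omega$, and for $x,y\in\overline\Omega$ with $|x-y|\le2h$,
\[
 |\hat e(x)-e(y)|\lesssim\delta_h(x)+\sum_{n\ge0}2^{-ns}\norm{\nabla e}{B(x,2^nh)} .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:app1} with $t\simeq1$, $\sum_z\eps_z^2\lesssim h^{2s}$. The first claim follows from~\eqref{eq:err} with $v_h=e_h$ and~\eqref{eq:Pi1}.

We use two facts on the Neumann problem for $-\Delta+1$. First, there is $m\in(2,4]$, with conjugate exponent $m'$, such that $(\cdot,\cdot)_1$ induces an isomorphism from $W^{1,m}(\Omega)$ onto $W^{1,m'}(\Omega)^*$, see~\cite{Gr}. By duality the same holds with $m$ and $m'$ exchanged. Second, right-hand sides in $L_2(\Omega)$ give solutions in $H^{1+s}(\Omega)$, see~\cite{D,G}. The first fact shows $\hat e\in W^{1,m}(\Omega)\subset C(\overline\Omega)$. It also provides a Green's function $G$, bounded in $W^{1,m'}(\Omega)$ uniformly in $x$, with $(G,v)_1=v(x)$ for $v\in W^{1,m}(\Omega)$. Thus
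\begin{align}\label{eq:rep}
 \hat e(x)-e(x)=(e,J_hG-G)_1 .
\end{align}
We claim that, for $t\lesssim1$,
\begin{align}\label{eq:G}
 \norm{\nabla G}{L_{m'}(B(x,t))}\lesssim t^{1-2/m}.
\end{align}
Let $Y$ be a vector field supported in $B(x,t)$ with $\norm{Y}{L_m}=1$, and let $v$ solve $(v,\cdot)_1=(Y,\nabla\,\cdot)$. Then $\norm{v}{W^{1,m}}\lesssim1$. With $1/m^*=1/2-1/m$, Sobolev's inequality gives $\norm{v}{L_{m^*}}\lesssim\norm{v}{W^{1,m'}}\lesssim\norm{Y}{L_{m'}}\lesssim t^{2-4/m}$. By Morrey's inequality,
\[
 |(Y,\nabla G)|=|v(x)|\lesssim t^{1-2/m}\norm{v}{W^{1,m}}+t^{-2/m^*}\norm{v}{L_{m^*}}\lesssim t^{1-2/m},
\]
which proves~\eqref{eq:G}.

Away from $x$, we have $\Delta G=G\in L_2(\Omega)$ and $\partial_nG=0$. Let $t\ge Ch$ with $C$ large, and $A_t=B(x,2t)\setminus B(x,t)$. Cover a neighborhood of $A_t\cap\Omega$ of width $\simeq t$ by a bounded number of overlapping discs $B$ of radius $\simeq t$ whose doubles do not contain $x$. The two facts above, localized by cut-off functions and scaled, give
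\[
 \norm{\nabla G}{B}+t^s|\nabla G|_{H^s(B)}\lesssim t^{2/m-1}\norm{\nabla G}{L_{m'}(B(x,4t))}+t\norm{G}{\Omega}\lesssim1 .
\]
It follows that $\norm{\nabla(G-J_hG)}{A_t}\lesssim(h/t)^s$. On elements which do not touch a corner, this is the Bramble--Hilbert lemma. On the boundedly many others, use the stability of $J_h$, H\"older's inequality and the embedding $H^s\subset L_{2/(1-s)}$.

Near $x$, \eqref{eq:G} and $m'\ge4/3$ give $\norm{\nabla(G-J_hG)}{L_{4/3}(B(x,Ch))}\lesssim h^{1/2}$. The term of order zero in~\eqref{eq:rep} is at most $Ch\norm{e}{L_4}\norm{\nabla G}{L_{4/3}}\lesssim h^{1+s}\le\delta_h(x)$. Altogether,
\[
 |\hat e(x)-e(x)|\lesssim\delta_h(x)+h^{1/2}\norm{\nabla e}{L_4(B(x,Ch))}+\sum_{n\ge0}2^{-ns}\norm{\nabla e}{B(x,2^nh)} .
\]
The middle term also bounds $|e(x)-e(y)|$, by Morrey's inequality. By~\eqref{eq:app2} and an inverse estimate for $e_h$, it is at most $C\delta_h(x)+C\norm{\nabla e}{B(x,C'h)}$.
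\end{proof}

\begin{theorem}\label{thm:point}
Under the assumptions of Theorem~\ref{thm:main}, with $\beta\ne3/2$ and $h$ sufficiently small,
\[
 |w(x)-\widetilde w_h(x)|\lesssim\delta_h(x)\qquad\text{for all }x\in\overline\Omega .
\]
\end{theorem}

\begin{proof}
We will find $K\ge4$ such that, for all small $h$ and all $\rho\ge Kh$,
\begin{align}\label{eq:ind}
 |e|\le\delta_\rho\ \text{ in }\Omega\quad\Longrightarrow\quad|e|\le\tfrac14\delta_\rho\ \text{ in }\Omega .
\end{align}
This suffices. Indeed, $e$ is bounded, so the hypothesis holds for $\rho=2^nKh$ with large $n$. Since $\delta_\rho/4\le\delta_{\rho/2}$, we can descend to $|e|\le\delta_{Kh}\le K^2\delta_h$.

Assume $|e|\le\delta_\rho$, and let $L\ge2$. In the sum of Lemma~\ref{lem:green}, we bound the terms with $2^n\le L$ by Lemma~\ref{lem:local} with the parameters $(Lh,L)$ in place of $(t,L)$. For the other terms we use the parameters $(2^nh,2)$. Since $\beta<2s<2$ and $\delta_h\le K^{-s}\delta_\rho$, this gives
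\[
 |\hat e(x)-e(y)|\lesssim\bigl((\log L)^{-1/2}+L^{-s}+L^2h+L^2K^{-s}\bigr)\delta_\rho(x).
\]
Given $\tau>0$, we choose first $L$, then $K$ and an upper bound for $h$, and obtain
\begin{align}\label{eq:small}
 |\hat e(x)-e(y)|\le\tau\delta_\rho(x)\qquad\text{for }|x-y|\le2h .
\end{align}

Let $\Psi$ and $k$ be as in Lemma~\ref{lem:barrier}. Choose $C_1$, independent of $\rho$, such that $C_1\Psi\ge\delta_\rho$ outside the discs $B(p,R_p)$ of type (N). We claim that, for small $\tau$ and almost every $x\in\Gamma$,
\begin{align}\label{eq:comp}
 \hat e(x)<-C_1\tau\Psi(x)\quad\Longrightarrow\quad\mu(x)\ge C_1\tau k(x).
\end{align}
First let $x$ lie in a disc of type (N). By Lemma~\ref{lem:green}, \eqref{eq:sob} and~\eqref{eq:app2}, $\norm{e}{L_\infty(\Omega)}\lesssim h^s|\log h|^{1/2}$. For small $h$, both $w$ and $\widetilde w_h$ therefore lie strictly between $a$ and $b$ on $\Gamma\cap B(p,2R_p)$, for each of the finitely many $p$ of this type. Hence $\mu(x)=0=k(x)$.

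For any other $x$, the hypothesis of~\eqref{eq:comp} and~\eqref{eq:small} imply $e<0$ within distance $2h$ of $x$. Let $z$ be an endpoint of the boundary edge containing $x$. On the two boundary edges at $z$ we have $w<\widetilde w_h\le b$, so $\sigma\ge0$ there. Also $\widetilde w_h(z)>w(z)\ge a$, so $\widetilde\sigma_z\le0$. By Lemma~\ref{lem:barrier}(iii) and $2h\le\rho/2$,
\[
 \mu_z\ge\int_\Gamma|\sigma|\Lambda_z\gtrsim h\,k(x).
\]
Thus $\mu(x)\ge ck(x)$ with $c>0$ independent of $\tau$, and~\eqref{eq:comp} holds if $C_1\tau\le c$.

Now let $v=\max\{0,-\hat e-C_1\tau\Psi\}$. From~\eqref{eq:lift}, Lemma~\ref{lem:barrier}(ii) and~\eqref{eq:comp},
\[
 -(v,v)_1=(\hat e+C_1\tau\Psi,v)_1\ge\int_\Gamma(\mu-C_1\tau k)v\ge0 .
\]
So $\hat e\ge-C_1\tau\Psi$. Changing all signs and exchanging the two obstacles gives $\hat e\le C_1\tau\Psi$. With~\eqref{eq:small} and $\Psi\lesssim\delta_\rho$ we arrive at $|e|\le C\tau\delta_\rho$, where $C$ does not depend on $\tau$. A sufficiently small $\tau$ proves~\eqref{eq:ind}.
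\end{proof}

We can now return to the control problem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The range~\eqref{eq:beta} is open. We may therefore assume $\beta\ne3/2$, and it is enough to prove the estimates with $h^\beta|\log h|^{1/2}$ in place of $h^\beta$.

By Theorem~\ref{thm:point} and~\eqref{eq:A1}, $\norm{e}{\Omega}\lesssim h^\beta$. Let $\widetilde u_h=\Ee_h\widetilde w_h$. By~\eqref{eq:aux}, $\widetilde\varphi_h=\widetilde w_h-\widetilde u_h\in\Sz$ is the Galerkin solution of the Dirichlet problem for $-\Delta$ with right-hand side $f+e$. The $H^{1+s}$ regularity of this linear problem and the Aubin--Nitsche argument give $\norm{\varphi-\widetilde\varphi_h}{\Omega}\lesssim h^{2s}+\norm e\Omega$. Since $u-\widetilde u_h=e-(\varphi-\widetilde\varphi_h)$, we get $\norm{u-\widetilde u_h}{\Omega}\lesssim h^\beta$.

Subtract~\eqref{eq:sigh} from~\eqref{eq:aux} and test with the discrete harmonic function $v_h=\widetilde u_h-u_h$. Its trace is that of $\widetilde w_h-w_h$, so $(\widetilde\sigma_z-\sigma_z)v_h(z)\le0$ at each boundary node. Hence
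\[
 \norm{\nabla v_h}{\Omega}^2+\kappa\norm{v_h}{\Omega}^2\le(e-\kappa(u-\widetilde u_h),v_h),
\]
and $\norm{v_h}{H^1(\Omega)}\lesssim h^\beta$. This proves the estimate in $L_2(\Omega)$.

On $\Gamma$ we have $u-u_h=e+v_h$. The term $v_h$ is controlled by the trace theorem and~\eqref{eq:sob}. Theorem~\ref{thm:point}, \eqref{eq:app2} and an inverse estimate for $e_h$ give
\[
 \norm{e}{L_2(\Gamma)}+h\norm{e}{H^1(\Gamma)}\lesssim\norm{\delta_h}{L_2(\Gamma)},
\]
and by interpolation the same bound holds for $h^{1/2}\norm{e}{H^{1/2}(\Gamma)}$. If $p\in\Sigma$ is not a corner, then $\nu_p<1/2$, and its disc contributes at most $Ch^{2\beta}R_p$ to $\norm{\delta_h}{L_2(\Gamma)}^2$. These radii are summable because the discs are disjoint. A corner contributes at most $C(h^{2\beta}|\log h|+h^{1+2\alpha_p})$, where $\alpha_p\ge\pi/\omega$. Thus
\[
 \norm{\delta_h}{L_2(\Gamma)}\lesssim h^\beta|\log h|^{1/2}+h^{1/2+\pi/\omega}.
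\]
Finally, \eqref{eq:delta} shows $\delta_h\lesssim h^\beta+h^{\min\{3/2,\pi/\omega\}}$, which gives the estimate in $L_\infty(\Gamma)$.
\end{proof}

\subsection{The lower bound}
We use desired states whose optimal state is zero, as in Experiment~3 of~\cite{K}. The point is that the constraint turns a pointwise error of the unconstrained method into an error of the mean value.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi\in W^{2,q}_0(\Omega)$ and $u_d=-\lambda\Delta\varphi$. Then $\lambda^{-1}(u_d,v)=(\nabla\varphi,\nabla v)$ for all $v\in H^1(\Omega)$, so $(0,\varphi)$ solves~\eqref{eq:mixed}. Write $\mathcal B(v,v')=\kappa(v,v')+(\nabla v,\nabla v')$, and let $y_h$ be the discrete optimal state of the unconstrained problem. It is discrete harmonic and linear in $\varphi$. For all discrete harmonic $v_h$,
\[
 \mathcal B(y_h,v_h)=(\nabla\varphi,\nabla v_h),\qquad
 \mathcal B(u_h,v_h)=(\nabla\varphi,\nabla v_h)+\sum_{z\in\Gamma}\sigma_zv_h(z),
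\]
where $\sigma_z\ge0$ since $b=\infty$. The choice $v_h=1$ gives $\sum\sigma_z=\kappa\int_\Omega u_h\lesssim\norm{u_h}{\Omega}$. The choice $v_h=u_h-y_h$ and two applications of~\eqref{eq:sob} then give
\[
 \norm{u_h-y_h}{L_\infty(\Omega)}\lesssim|\log h|\,\norm{u_h}{\Omega}.
\]
As $u_h\ge0$ on $\Gamma$, the right-hand side bounds the negative part of $y_h$ on $\Gamma$. If $u_h^\pm$ are the constrained discrete states for the data $\pm u_d$, we conclude that
\begin{align}\label{eq:low1}
 \norm{y_h}{L_\infty(\Gamma)}\lesssim|\log h|\bigl(\norm{u_h^+}{\Omega}+\norm{u_h^-}{\Omega}\bigr).
\end{align}

Schatz's weak maximum principle~\cite{S} states that discrete harmonic functions on quasi-uniform meshes of a polygon satisfy $\norm{y_h}{L_\infty(\Omega)}\lesssim\norm{y_h}{L_\infty(\Gamma)}$. For each sufficiently fine mesh, fix a boundary node $z$ which is not a corner, and set $\Phi_h(\varphi)=(\nabla\varphi,\nabla\Ee_h\Lambda_z)$. Using $\norm{\Ee_h\Lambda_z}{H^1(\Omega)}\lesssim1$ and an inverse estimate, we get
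\begin{align}\label{eq:low2}
 |\Phi_h(\varphi)|=|\kappa(y_h,\Ee_h\Lambda_z)+(\nabla y_h,\nabla\Lambda_z)|\lesssim\norm{y_h}{L_\infty(\Gamma)}.
\end{align}

The tangential derivative of $\Ee_h\Lambda_z$ along $\Gamma$ jumps by at least $2/h$ at $z$. The number of elements at $z$ is bounded, so the normal derivative of $\Ee_h\Lambda_z$ has a jump of size $\gtrsim1/h$ across some interior edge at $z$. Let $\chi\ge0$ be a scaled smooth bump function of height one and radius $\simeq h$, centered at the midpoint of this edge and supported inside the union of the two adjacent triangles. Integration by parts gives $|\Phi_h(\chi)|\gtrsim1$, while $\norm{\chi}{W^{2,q}(\Omega)}\lesssim h^{2/q-2}$.

The functionals $|\log h|\,h^{2/q-2}\Phi_h$ thus have unbounded norms on $W^{2,q}_0(\Omega)$. By the uniform boundedness principle, their values are unbounded at some $\varphi$. In view of~\eqref{eq:low1} and~\eqref{eq:low2}, one of the two desired states $\pm\lambda\Delta\varphi$ has the asserted property.
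\end{proof}

\end{document}
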